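# A SHORT PROOF OF THE CHARACTERIZATION OF BAYES ESTIMATES UNDER SPHERICALLY SYMMETRIC, CONVEX LOSS

Claude

*Autonomous unpublished manuscript*

## Summary

Umbach described the Bayes estimates of $\theta\in\mathbb R^n$ under a loss $W(\|\theta-a\|)$, with $W$ convex, non-decreasing and differentiable. His theorem is proved here, under the same hypotheses, from one decreasing sequence of numbers. The limit of the sequence gives the necessity of his condition. Its first term gives sufficiency, and also shows that the minimizers form a closed convex set.

## 1. Introduction

Umbach [12], extending the one-dimensional work of DeGroot and Rao [3], showed that the minimizers of $U(a)=\int W(\|\theta-a\|)\,dF(\theta)$ form a non-empty, closed, bounded, convex set. Its points are exactly the solutions of

$$\sum_{i=1}^n\left[\int_{\theta\ne a}W'(\|\theta-a\|)\frac{a_i-\theta_i}{\|\theta-a\|}\,dF(\theta)\right]^2\le\big[W'(0)\,\mu_F(\{a\})\big]^2, \tag{1.1}$$

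where $\mu_F$ is the probability measure with distribution function $F$. His proof takes three lemmas and an appendix. It bounds difference quotients case by case, and it uses Fatou's lemma, monotone convergence, a generalized dominated convergence theorem and a first-order criterion for global minima. One integrability assertion is left unproved. The present note gives a complete proof, including the integrability of $W'(\|\theta-a\|)$, with a single passage to the limit under the integral.

For $W(r)=r$, (1.1) is the classical condition for a spatial median. Finite sets of points are treated by Kuhn [6] and by Mordukhovich and Nam [7], and general measures by Kemperman [4]. Konen and Paindaveine [5] study related quantiles for a large class of convex losses. The shortest earlier route to (1.1) that I know is through general convex analysis. One exchanges the integral with the directional derivative or the subdifferential (Bertsekas [2]; see also Rockafellar and Wets [10]) and applies the first-order criterion. The properties of the minimizing set are then obtained separately, from convexity, continuity and growth of $U$.

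The devices used below are known. Monotone convergence of convex difference quotients underlies the exchange formula in [2]. Bounding a gradient by increments of the loss is standard in convex M-estimation; see Niemiro [8]. The midpoint inequality that gives boundedness is used by Aveni, Bladt and Mukherjee ([1], Theorem 4.3) to bound the diameter of the minimizing set.

The gain over the convex-analytic route is therefore one of economy. It comes from keeping the monotonicity after integration, instead of recording only the limit. Comparing the first term with the limit then replaces three separate steps: the convexity of $U$, the continuity theorem for convex functions on $\mathbb R^n$, and the first-order criterion. No subdifferential or separation theorem is needed, and no exchange formula is quoted.

Section 2 contains the whole proof. Section 3 passes from a single distribution to Bayes estimators, and Section 4 treats symmetric posteriors. The norm is Euclidean, $y^Tv$ is the inner product, and $e_1,\dots,e_n$ is the standard basis.

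## 2. The minimization problem

The hypotheses are those of [12]. The function $W:[0,\infty)\to[0,\infty)$ is convex, non-decreasing, non-constant and differentiable on $(0,\infty)$, and $W'(0)$ denotes $\lim_{r\downarrow0}W'(r)$. With $\ell(y)=W(\|y\|)$, it is assumed that

$$U(a)=\int \ell(a-\theta)\,dF(\theta)<\infty\qquad\text{for every }a\in\mathbb R^n .$$

The function $\ell$ is convex, being a non-decreasing convex function of a norm. Also $W(r)\to\infty$ as $r\to\infty$, because $W$ is convex and has a chord of positive slope. Finally, $W(0)\le W(r)\le W(0)+rW(1)$ on $[0,1]$, so $W$ is continuous at $0$, and by the mean value theorem $W'(0)$ is its right derivative there.

Let $p(y)=W'(\|y\|)\,y/\|y\|$ be the gradient of $\ell$ at $y\neq0$, and put $p(0)=0$. Write

$$g(a)=\int p(a-\theta)\,dF(\theta),\qquad c(a)=W'(0)\,\mu_F(\{a\})\ge0 .$$

In this notation (1.1) says that $\|g(a)\|\le c(a)$.

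**LEMMA 1.** *The integral $g(a)$ converges absolutely. For all $a,v\in\mathbb R^n$, as $k$ runs through $1,2,\dots$,*

$$k\,[\,U(a+v/k)-U(a)\,]\ \downarrow\ g(a)^Tv+c(a)\|v\| . \tag{2.1}$$

PROOF. Put $y=a-\theta$ and $q_k=k[\ell(y+v/k)-\ell(y)]$. Each $q_k$ is integrable because $U$ is finite. It is the slope of the chord of the convex function $t\mapsto\ell(y+tv)$ over $[0,1/k]$, and such slopes decrease to the right derivative at $0$:

$$q_k\ \downarrow\ p(y)^Tv+W'(0)\|v\|\,\mathbf 1_{\{y=0\}} . \tag{2.2}$$

In particular $p(y)^Tv\le q_1$. Taking $v=\pm e_i$ bounds both $p_i(y)$ and $-p_i(y)$ above by integrable functions, so $p(y)$ is integrable. Integrating (2.2), by monotone convergence applied to $q_1-q_k$, gives (2.1). ∎

**THEOREM 1** (Umbach). *The set $M$ of minimizers of $U$ is non-empty, closed, bounded and convex. A point $a$ lies in $M$ if and only if $\|g(a)\|\le c(a)$.*

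PROOF. If $a\in M$, every term in (2.1) is non-negative, and hence so is the limit. With $v=-g(a)$ this reads $\|g(a)\|^2\le c(a)\|g(a)\|$, so $\|g(a)\|\le c(a)$.

If $\|g(a)\|\le c(a)$, the limit in (2.1) is non-negative for every $v$, by the Cauchy–Schwarz inequality. Hence so is the first term, $U(a+v)-U(a)$, and $a\in M$.

For arbitrary $a$ and $b$, the same comparison of first term and limit gives $U(b)\ge U(a)+g(a)^T(b-a)$, with equality when $a=b$. Therefore each set

$$S_m=\{b:U(b)\le m\}=\bigcap_{a\in\mathbb R^n}\{b:U(a)+g(a)^T(b-a)\le m\}$$

is closed and convex. It is bounded, since integrating $2\ell(b/2)\le\ell(b-\theta)+\ell(\theta)$ gives $2W(\|b\|/2)\le m+U(0)$ for $b\in S_m$. Thus $M=\bigcap_{m>\inf U}S_m$ is a nested intersection of non-empty compact convex sets, and so is non-empty, compact and convex. ∎

The main theorem is now proved, and the rest of the note is supplementary.

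*Remark.* Countable additivity was used once, in Lemma 1, and no proof can avoid it. Take $n=1$ and $W(r)=r$, and replace $\int f\,dF$ by the limit of $f(1/j)$ along a free ultrafilter on the positive integers. For this finitely additive integral $U(a)=|a|$ is least at $0$, although $g(0)=-1$ and $c(0)=0$.

The usual strict convexity argument gives uniqueness, without the condition on hyperplanes imposed in [12].

**COROLLARY 1.** *If $W$ is strictly convex, $M$ is a single point.*

PROOF. For $y\ne z$ we have $2\ell((y+z)/2)<\ell(y)+\ell(z)$. When $\|y\|\neq\|z\|$, this follows from the triangle inequality and the strict convexity of $W$. When $\|y\|=\|z\|$, it holds because $\|(y+z)/2\|<\|y\|$ and $W$ is strictly increasing. Integration gives $2U((a+b)/2)<U(a)+U(b)$ for $a\ne b$, which rules out two minimizers. ∎

## 3. Bayes estimators

Let the observation take values in a measurable space $\mathcal X$ and have marginal distribution $\Pi$. Let $F(\cdot|x)$ be a regular posterior distribution that meets the hypothesis of Section 2 for each $x$. Denote the corresponding objects by $U(a|x)$, $g(a|x)$, $c(a|x)$ and $M(x)$. A Bayes estimator is a measurable $\delta:\mathcal X\to\mathbb R^n$ for which the risk $\int U(\delta(x)|x)\,d\Pi(x)$ is least.

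This section uses the fact that a finite convex function on $\mathbb R^n$ is continuous ([9], Corollary 10.1.1). It applies to $U(\cdot|x)$, which is an integral of convex functions.

**THEOREM 2.** *A measurable $\delta$ is a Bayes estimator if*

$$\|g(\delta(x)|x)\|\le c(\delta(x)|x)\qquad\text{for }\Pi\text{-almost every }x. \tag{3.1}$$

*The converse holds provided some estimator has finite risk.*

PROOF. By Theorem 1, (3.1) says that $\delta(x)\in M(x)$ almost everywhere, and such a $\delta$ has least risk.

Conversely, let $\delta$ be a Bayes estimator with finite risk. For each $b\in\mathbb Q^n$ the set $\{x:U(b|x)<U(\delta(x)|x)\}$ is null, for otherwise changing $\delta$ to $b$ on this set would lower the risk. Outside the union of these countably many sets, continuity gives $\delta(x)\in M(x)$. ∎

The null set and the finiteness proviso are implicit in [12]. If every estimator has infinite risk, then all of them are trivially Bayes.

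Existence is obtained in [12] for a complete separable metric space $\mathcal X$, by quoting a selection theorem. No topology on $\mathcal X$ is needed, as is known from the general theory of measurable selections ([11], Theorem 14.37). The familiar nearest-point selection shows this directly.

**THEOREM 3.** *There is a measurable $\delta$ with $\delta(x)\in M(x)$ for all $x$. In particular, a Bayes estimator exists.*

PROOF. For compact $C\neq\emptyset$, the set $\{x:M(x)\cap C\ne\emptyset\}$ is measurable. Indeed, it is the set on which $\inf_C U(\cdot|x)=\inf_{\mathbb R^n}U(\cdot|x)$, and both infima may be taken over countable dense subsets.

Let $\delta(x)$ be the unique point of least norm in the compact convex set $M(x)$. Let $B_r$ be the closed ball of radius $r$ about $0$, and let $K$ be closed. Then $\delta(x)\in K$ if and only if, for every rational $r>0$,

$$M(x)\cap B_r\ne\emptyset\quad\Longrightarrow\quad M(x)\cap B_r\cap K\ne\emptyset .$$

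The "only if" part holds because $\delta(x)\in B_r$ whenever $M(x)$ meets $B_r$. For the "if" part, the nested compact sets $M(x)\cap B_r\cap K$ with rational $r>\|\delta(x)\|$ have a common point. That point has norm at most $\|\delta(x)\|$, so it is $\delta(x)$.

Thus $\{x:\delta(x)\in K\}$ is defined by countably many measurable conditions, and $\delta$ is measurable. ∎

## 4. An application

In the setting of Section 3, suppose that $\theta-u_x$ and $u_x-\theta$ have the same law under $F(\cdot|x)$, where $u_x$ is measurable in $x$. Since $p$ is odd, $g(u_x|x)=0$. By Theorem 2, $\delta(x)=u_x$ is a Bayes estimator. This covers the normal and other elliptically symmetric posteriors considered in [12], and it does not require a density.
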